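# Re-solved Sample Average Approximation and Model Predictive Control: A Second-Moment Threshold for Selling Inventory

Claude

*Autonomous unpublished manuscript*

Keehan, Philpott and Anderson showed that dynamic programming based on sample average approximation (SAA) can be arbitrarily worse than model predictive control (MPC) when each policy is computed once from $N$ prices. We compare the two methods when they are re-solved as new prices arrive. The setting is the sale of several products at independent, identically distributed, non-negative price vectors $p$ with finite mean. Storage costs lie between two positive multiples of the stock, and non-convex costs, rate limits and lead times are allowed. We prove that the expected regret of SAA vanishes as $N\to\infty$, uniformly in the discount factor, if and only if $z^2\,\mathbb P[|p|>z]\to0$. The expected advantage of MPC, taken over all sample sizes and discount factors, is unbounded if and only if $z^2\,\mathbb P[|p|>z]$ is unbounded. Without rate limits or lead times, and for discount factors close enough to 1, we give an asymptotic formula for the regret of SAA. For one product with convex storage cost and a power tail of index $\alpha\in(1,2)$, this regret grows like $N^{2-\alpha}$ while that of MPC stays bounded. For a quadratic storage cost, which we treat separately, the threshold for SAA is finite variance.

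Keywords: multistage stochastic optimization, sample average approximation, model predictive control, adaptive control, heavy tails

## 1 Introduction

A decision maker who knows a price distribution only through $N$ observations has two standard ways to plan. *Sample average approximation* (SAA) solves a stochastic dynamic program for the empirical distribution. *Model predictive control* (MPC) solves a deterministic problem in which every future price equals the sample mean. SAA is consistent for a fixed discount factor, and MPC in general is not.

Keehan, Philpott and Anderson [9, 10] showed that MPC can nevertheless be much better out of sample. They study the sale of one product with a quadratic storage cost. For exponential prices and any $N\ge2$, the expected loss of SAA is unbounded as the discount factor $\beta$ tends to 1, because a high price in the sample makes the policy wait too long. Their experiments also favour MPC at small sample sizes for other right-skewed distributions.

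Those results concern policies that are never updated. A merchant who waits also observes more prices, and can use them. The discussion in [9] anticipates that updating would weaken the difficulty without removing it, but does not analyse this case. We therefore ask:

> When both methods are re-solved as prices arrive, for which price distributions does the advantage of MPC survive?

We consider selling problems with any number of products, a compact state space, and storage costs between two positive multiples of the stock. Prices are stage-wise independent, identically distributed and non-negative, with finite mean. No further regularity of their distribution is required. Write $|p|$ for the largest coordinate of the price vector, and let

$$\Lambda=\limsup_{z\to\infty}z^2\,\mathbb P[|p|>z].$$

We show that the expected regret of re-solved SAA tends to zero uniformly in $\beta$ exactly when $\Lambda=0$. The expected advantage of re-solved MPC is unbounded over $N$ and $\beta$ exactly when $\Lambda=\infty$. Within this class, neither threshold depends on the costs or the constraints.

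When there are no rate limits or lead times we also identify the regret. Letting first $\beta\to1$ and then $N\to\infty$, it is

$$N\,\mathbb E\Big[\max_y\{p\cdot a(y)-NC(y)\}\Big],$$

up to an error specified in Theorem 9. Here $y$ ranges over the reachable states, $a(y)$ is the inventory and $C(y)$ is its storage cost. Thus SAA loses, for each price in its sample, the profit that could have been made by storing for $N$ stages and then selling at that price. For power tails of index between 1 and 2, this loss grows with the amount of data.

The closest earlier work is [9, 10]. Limit theorems for SAA values with a fixed discount factor and no updating are given in [14, 4]. Control with an updated empirical distribution is a classical form of adaptive control [7], and search with learning goes back at least to [12]. Optimal stopping with an unknown distribution is studied in [6, 13]. To our knowledge, none of these works gives a necessary and sufficient condition for uniformly vanishing regret of re-solved SAA, or compares it with re-solved MPC. Our proofs borrow the comparison arguments used for stochastic shortest paths [3], and the principle that a large deviation of a heavy-tailed sum comes from one term [11]. The threshold is related to the theorem of Hsu, Robbins and Erdős [8, 5], by which the deviation probabilities of sample means are summable exactly when the variance is finite. The condition $\Lambda=0$ is strictly weaker, because estimation errors stop mattering once the stock is sold.

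Section 2 defines the problem and the policies. Section 3 expresses regret in terms of the time for which stock is held and proves two sampling estimates. Section 4 bounds the regret of each policy and calculates the effect of one large price. The main theorems are in Section 5. Section 6 treats power tails and the quadratic storage cost of [9], and Section 7 discusses the scope of the results.

## 2 A stochastic inventory control problem

A merchant holds $d$ products. The state $x\in\mathcal X$ determines the inventory $a(x)\in\mathbb R^d_+$, and may also record locations or operating modes. The total stock is $\ell(x)=\sum_ja_j(x)$, in units chosen so that $\ell\le1$. In each stage the merchant observes a price vector $p$, moves to some $y\in\mathcal Y(x)$, receives

$$r(x,y,p)=p\cdot(a(x)-a(y))-F(x,y),$$

and pays a storage cost $C(y)$. Here $F$ is a transaction cost. The aim is to maximize the expected sum of these rewards from an initial state $x^0$, with discount factor $\beta\in(0,1]$. We use the norm $|p|=\max_j|p_j|$.

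The following assumption is in force everywhere except Section 6.2.

**Assumption 1.**

(i) The space $\mathcal X$ is compact and metric, $\mathcal Y$ has a closed graph, $x\in\mathcal Y(x)$ for every $x$, and $a$, $F$ and $C$ are continuous.

(ii) If $y\in\mathcal Y(x)$ then $a(y)\le a(x)$. For some $k$, a state with $\ell=0$ can be reached from every state in $k$ moves. Every coordinate of $a(x^0)$ is positive.

(iii) There are constants $0<c\le\kappa$ such that $c\ell\le C\le\kappa\ell$ and $0\le F(x,y)\le\kappa\ell(x)$. Also $F(x,x)=0$.

(iv) Prices are stage-wise independent with a common distribution $P$ on $\mathbb R^d_+$, and $\mathbb E|p|<\infty$.

For the asymptotic formula we will also exclude rate limits and lead times.

**Assumption 2.** *If $y\in\mathcal Y(x)$ then $\mathcal Y(y)\subseteq\mathcal Y(x)$.*

The inventory problem of [9] satisfies both assumptions when $C'(0)>0$.

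Throughout, $K$ denotes a constant that may change from line to line. It may depend on the problem and on $P$, but not on $N$, $\beta$ or the sample. Put $B=2k\kappa$. For a distribution $Q$ on $\mathbb R^d_+$ with finite mean, let $\varphi_Q(L)=\mathbb E_Q(|p|-L)_+$, and write $\varphi=\varphi_P$.

Let $\mathcal U$ be the set of upper semicontinuous functions on $\mathcal X$ whose absolute value is at most a multiple of $\ell$. For $U\in\mathcal U$ define

$$V[U](x,p)=\max_{y\in\mathcal Y(x)}\{r(x,y,p)+U(y)\},\qquad A[U](x,p)=V[U](x,p)-U(x),$$

$$(\mathcal T_QU)(x)=-C(x)+\beta\,\mathbb E_QV[U](x,p).$$

A maximizing $y$ is called *greedy* for $U$, and can be chosen measurably [2, Proposition 7.33]. The advantage $A[U]$ is non-negative, since the merchant may stay at $x$. It is convex in $U$, and is convex and $\ell(x)$-Lipschitz in $p$. The operator $\mathcal T_Q$ is monotone and convex, and maps $\mathcal U$ into itself. For $L\ge0$ we have $V[L\ell](x,p)\le\max\{|p|,L\}\,\ell(x)$, so

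$$\mathcal T_Q(L\ell)\le(L+\varphi_Q(L)-c)\,\ell.\tag{1}$$

**Lemma 1.** *The operator $\mathcal T_Q$ has a unique fixed point $U_Q\in\mathcal U$. For $U\in\mathcal U$, the inequality $\mathcal T_QU\le U$ implies $U_Q\le U$, and $\mathcal T_QU\ge U$ implies $U_Q\ge U$. If $L\ge0$ and $\varphi_Q(L)\le c$, then $-B\ell\le U_Q\le L\ell$.*

*Proof.* If $\varphi_Q(L)\le c$, the iterates of $\mathcal T_Q$ starting from $L\ell$ decrease, by (1). Emptying the stock in $k$ moves shows that they are at least $-B\ell$. Maximization over a compact set commutes with decreasing limits of upper semicontinuous functions, so their limit is a fixed point in $\mathcal U$.

It remains to show that $U\le\mathcal T_QU$ and $U'\ge\mathcal T_QU'$ imply $U\le U'$. Take $L$ so large that $L\ell\ge U$ and $\varphi_Q(L)\le c/2$. If $y$ is greedy for $U$, then

$$(U'-U)(x)\ge\beta\,\mathbb E_Q(U'-U)(y),\qquad (L\ell-U)(x)\ge\tfrac c2\ell(x)+\beta\,\mathbb E_Q(L\ell-U)(y).$$

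Along the greedy path, the second inequality gives $\sum_t\beta^t\mathbb E_Q\ell(x_t)<\infty$. Iterating the first then gives $U'-U\ge0$. □

### 2.1 Re-solved policies

Let $p_1,\dots,p_N$ be the initial sample, and number the stages $n=N,N+1,\dots$, with $x_N=x^0$. In stage $n$ the merchant observes $p_{n+1}$ and moves from $x_n$ to $x_{n+1}$. Let $P_n$ and $\mu_n$ be the empirical distribution and the average of $p_1,\dots,p_n$. Expectation conditional on these prices is written $\mathbb E_n$.

In stage $n$, the *SAA policy* is greedy for $U_{P_n}$. The *MPC policy* is greedy for $U_{\mu_n}$, where $U_\mu$ is the fixed point for the point mass at $\mu$. Ties may be broken by any measurable rule.

The *regret* $\rho$ of a policy is the optimal value under $P$ minus the value of the policy, conditional on the initial sample. We write $\rho_{\rm S}$ and $\rho_{\rm M}$ for the regrets of SAA and MPC, and $R_{\rm S}(N,\beta)$ and $R_{\rm M}(N,\beta)$ for their expectations.

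## 3 Comparing policies

Let $\mathcal W$ denote the 1-Wasserstein distance for the norm $|\cdot|$, and put $w_n=\mathcal W(P_n,P)$. We first show that small errors in the distribution are not amplified by the horizon.

**Lemma 2.** *If $\mathcal W(Q,P)\le c/4$, then $|U_Q-U_P|\le K\,\mathcal W(Q,P)\,\ell$. For each fixed $Q$, the function $U_Q$ converges uniformly to its undiscounted version as $\beta\to1$.*

*Proof.* Suppose that $U\in\mathcal U$ satisfies $U\ge-B\ell$ and $\mathcal T_QU\le U+w\ell$, where $0\le w\le c/2$. Suppose also that $\varphi_Q(L)\le c/2$. Put $\theta=2w/c$ and $U'=(1-\theta)U+\theta L\ell$. Convexity and (1) give $\mathcal T_QU'\le U'$. Hence

$$U_Q\le U+(2w/c)(L+B)\,\ell.$$

For the first claim choose $L$ with $\varphi(L)\le c/4$, so that $\varphi_Q(L)\le c/2$. The Lipschitz property gives $|\mathcal T_QU-\mathcal T_PU|\le\mathcal W(Q,P)\ell$. Apply the display with $U=U_P$, and then exchange $P$ and $Q$.

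For the second claim, the discounted and undiscounted operators differ at either fixed point by at most $(1-\beta)\ell$ times a constant depending on $Q$. The same argument applies. □

For any policy, define its loss in stage $n$ and two associated sums by

$$g_n=V[U_P](x_n,p_{n+1})-r(x_n,x_{n+1},p_{n+1})-U_P(x_{n+1})\ge0,$$

$$\rho_T=\mathbb E_N\sum_{n=N}^{T-1}\beta^{n-N}g_n,\qquad O_T=\mathbb E_N\sum_{n=N}^{T-1}\beta^{n-N}\ell(x_n).$$

**Lemma 3.** *The optimal value from $x$ is $\bar V(x)=\mathbb E\,V[U_P](x,p)$, and the regret of any policy is $\rho_\infty$. Moreover,*

$$\mathbb E_ng_n\le K\ell(x_n),\qquad \tfrac c2O_T\le K+\rho_T,\tag{2}$$

$$\Big|\rho_T-\mathbb E_N\sum_{n=N}^{T-1}\beta^{n-N}\big(C(x_{n+1})-r(x_n,x_{n+1},p_{n+1})\big)\Big|\le K.\tag{3}$$

*Proof.* Lemma 1 gives the first bound in (2), and also $|\bar V|\le K\ell$. Choose $L$ with $\varphi(L)\le c/2$ and put $\Phi=L\ell-U_P\ge0$. By (1),

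$$\beta\,\mathbb E_n\Phi(x_{n+1})\le\Phi(x_n)-\tfrac c2\ell(x_n)+\mathbb E_ng_n.$$

Summing with weights $\beta^{n-N}$ gives the second bound in (2).

Since $U_P=-C+\beta\bar V$, the expected reward before stage $T$ is

$$\bar V(x_N)-\rho_T-\beta^{T-N}\mathbb E_N\bar V(x_T).$$

This proves (3). If $\rho_\infty<\infty$, then $O_\infty<\infty$ and the last term tends to zero. Otherwise the reward tends to $-\infty$. Finally, a policy that is greedy for $U_P$ has $g_n=0$. □

### 3.1 Sampling estimates

We will repeatedly truncate prices at a level $L>0$. Let $w_n^L\le L$ be the analogue of $w_n$ when every coordinate is capped at $L$. The triangle inequality gives

$$w_n\le w_n^L+\frac1n\sum_{i=1}^n(|p_i|-L)_+ +\varphi(L).\tag{4}$$

For each $\eta>0$, the probability $\mathbb P[w_n^L>\eta]$ decays exponentially in $n$. To see this, partition $[0,L]^d$ into finitely many cells of diameter at most $\eta/2$ and apply Hoeffding's inequality to each cell. It follows from (4) that $w_n\to0$ almost surely and in mean.

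The next lemma concerns prices observed after selling begins. Let $v_N=0$. For $n>N$, let $v_n$ be $(n-N)/n$ times the distance from $P$ to the empirical distribution of $p_{N+1},\dots,p_n$. Convexity of $\mathcal W$ gives

$$w_n\le Nw_N/n+v_n.\tag{5}$$

**Lemma 4.** *Let $1\ge q_N\ge q_{N+1}\ge\dots\ge0$, where $q_n$ is a function of $p_1,\dots,p_n$, and put $O=\mathbb E_N\sum_nq_n$.*

*(i) Let $Z_i=f(p_i)\ge0$, and let $\bar Z_n$ be the average of $Z_1,\dots,Z_n$. If $s>0$ and $s\ge4\,\mathbb EZ_1$, then*

$$\mathbb E_N\sum_nq_n\mathbf 1\{\bar Z_n>s\}\le1+\frac{2N}s\Big(\bar Z_N-\frac s2\Big)_+ +\frac O2.$$

*(ii) For each $\eta\in(0,1]$ there are finite constants $b_N(\eta)$, independent of the weights and decreasing to zero in $N$, such that*

$$\mathbb E_N\sum_nq_n\min\{1,v_n\}\le\eta O+b_N(\eta).$$

*Proof.* Write $S_n=\sum_{N<i\le n}Z_i$ and let $u>0$. The number of stages $n\le T$ with $S_n>u(n-N)$ is at most $S_T/u$, as is seen by considering the last such stage. Since the weights decrease, summation by parts gives

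$$\sum_nq_n\mathbf 1\{S_n>u(n-N)\}\le\frac1u\sum_{i>N}q_iZ_i\le\frac1u\sum_{i>N}q_{i-1}Z_i.$$

Each $Z_i$ is independent of the earlier prices. Therefore

$$\mathbb E_N\sum_nq_n\mathbf 1\{S_n>u(n-N)\}\le O\,\mathbb EZ_1/u.\tag{6}$$

If $\bar Z_n>s$, then either $n<2N\bar Z_N/s$ or $S_n>s(n-N)/2$. Counting the stages of the first kind and applying (6) to the second proves (i).

For (ii), choose $L$ with $\varphi(L)\le\eta^2/16$, take $Z_i=(|p_i|-L)_+$, and put $t=n-N$. Apply (4) to the $t$ new prices, with $w_t^L$ now computed from those prices. This gives

$$\min\{1,v_n\}\le\tfrac{3\eta}4+\mathbf 1\{S_n>\eta t/4\}+\mathbf 1\{tw_t^L/n>\eta/4\}.$$

By (6), the middle term contributes at most $\eta O/4$. The last event requires both $t>\eta N/(4L)$ and $w_t^L>\eta/4$. We may therefore take $b_N(\eta)=\sum_{t>\eta N/(4L)}\mathbb P[w_t^L>\eta/4]$. □

Large errors in the initial sample are measured by

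$$\Gamma(N)=\frac1N\int_0^Nz\,\varphi(z)\,dz.$$

The function $(6/N)\int_0^Nz(u-z)_+\,dz$ equals $u^3/N$ for $0\le u\le N$, and is at least $Nu$ for $u\ge N$. Hence

$$\mathbb E\min\{|p|^3/N,\;N|p|\}\le6\,\Gamma(N).\tag{7}$$

**Lemma 5.** *Fix $\varepsilon>0$. Then $N\,\mathbb E(w_N-\varepsilon)_+\le K_\varepsilon\Gamma(N)+o(1)$. For each $\eta>0$ and all sufficiently small $\theta>0$,*

$$N\,\mathbb E\Big[(w_N-\varepsilon)_+;\ \max_{i\le N}|p_i|\le\theta N\Big]\le\eta\,\Gamma(N)+o(1).$$

*Proof.* Choose $L$ with $\varphi(L)\le\varepsilon/4$ and put $Z_i=(|p_i|-L)_+$. By (4),

$$N(w_N-\varepsilon)_+\le N(w_N^L-\varepsilon/4)_+ +\Big(\sum_iZ_i-\varepsilon N/2\Big)_+.$$

The first term has expectation $o(1)$.

For $\theta\le1$ let $Y_i=\min\{Z_i,\theta N\}$. Then $\mathbb EY_1\le\varepsilon/4$ and $\mathbb EY_1^4\le\theta N\,\mathbb EY_1^3$. The Cauchy–Schwarz inequality gives $(\mathbb EY_1^2)^2\le\varphi(L)\,\mathbb EY_1^3$. Applying $(u-b)_+\le u^4/b^3$ to the centred sum, with $b=\varepsilon N/4$, and using (7), we obtain

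$$\mathbb E\Big(\sum_iY_i-\frac{\varepsilon N}2\Big)_+\le\frac{16N\,\mathbb EY_1^4+3N^2(\mathbb EY_1^2)^2}{(\varepsilon N/4)^3}\le K_\varepsilon(\theta+\varphi(L))\,\Gamma(N).$$

Taking $L$ large and $\theta$ small proves the second claim. For the first, take $\theta=1$ and note that $\mathbb E\sum_i(Z_i-Y_i)\le N\varphi(N)\le6\Gamma(N)$. □

## 4 Out-of-sample performance

### 4.1 Sample average approximation

**Proposition 6.** *There are constants $\varepsilon\in(0,c]$ and $\gamma_N\to0$ such that, for every $N\ge1$, every $\beta$ and every initial state,*

$$\rho_{\rm S}\le K\big(\gamma_N+w_N+N(w_N-\varepsilon)_+\big).$$

*Proof.* A decision that is greedy for $U_{P_n}$ has $g_n\le2\sup_{y\in\mathcal Y(x_n)}|U_{P_n}(y)-U_P(y)|$. Using Lemma 2 when $w_n\le c/4$, and (2) otherwise, we find a constant $K_1$ such that

$$\mathbb E_ng_n\le K_1\ell(x_n)\min\{1,w_n\}.\tag{8}$$

Set $\varepsilon=\min\{1,c,c/(8K_1)\}$ and $q_n=\beta^{n-N}\ell(x_n)\mathbf 1\{n<T\}$. At most $1+N(w_N-\varepsilon)_+/\varepsilon$ stages have $Nw_N/n>\varepsilon$. Thus (5), (8) and Lemma 4(ii) give

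$$\rho_T\le K_1\big(2\varepsilon O_T+1+N(w_N-\varepsilon)_+/\varepsilon+b_1(\varepsilon)\big).$$

Since $2K_1\varepsilon\le c/4$, substitution in (2) yields $O_\infty\le K(1+N(w_N-\varepsilon)_+)$.

The same three inequalities also give, for every $\eta\in(0,1]$,

$$\rho_\infty\le K_1\big((\min\{1,w_N\}+\eta)\,O_\infty+b_N(\eta)\big).$$

The result follows with $\gamma_N=\inf_\eta(\eta+b_N(\eta))$. □

From now on $\varepsilon$ denotes this constant.

### 4.2 Model predictive control

The preceding argument shows that SAA reduces its stock once its distribution is accurate. MPC needs much less: it reduces its stock whenever its forecast is bounded, even if the forecast is wrong.

**Proposition 7.** *As $N\to\infty$, $\ \sup_\beta R_{\rm M}(N,\beta)\le K+o(\Gamma(N))$.*

*Proof.* By (2) it suffices to bound $\mathbb EO_\infty$. If $(1-\beta)B>c/2$, then $O_\infty\le2B/c$. Otherwise the fixed point equation gives

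$$A[U_\mu](x,\mu)=C(x)+(1-\beta)V[U_\mu](x,\mu)\ge\tfrac c2\ell(x).$$

Fix $s\ge s_0=4\,\mathbb E|p|+2$. Let $D$ consist of the points of norm at most $s+1$ in the convex hull of the support of $P$. We claim that, for some $\zeta>0$ depending on $s$,

$$\mathbb E\,A[U_\mu](x,p)\ge\zeta\,\ell(x)\qquad\text{for all }\mu\in D,\ x\in\mathcal X.\tag{9}$$

Choose a finite $c/4$-net in $D$, and write each net point as a finite convex combination of support points. If $\ell(x)>0$, the function $A[U_\mu](x,\cdot)/\ell(x)$ is non-negative, convex and 1-Lipschitz. It is at least $c/4$ at a net point, and hence at one of the chosen support points. It is then at least $c/8$ on the ball of radius $c/8$ about that point. There are finitely many such balls and each has positive probability, which proves (9).

Choose $L\ge s+1$ with $\varphi(L)\le\zeta/2$, and define

$$\chi(\mu)=\min\{1,(s+1-|\mu|)_+\},\qquad\Phi_\mu=\chi(\mu)(L\ell-U_\mu)\ge0.$$

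If $y$ is greedy for $U_\mu$, then

$$(L\ell-U_\mu)(y)\le(L\ell-U_\mu)(x)-A[U_\mu](x,p)+(|p|-L)_+\ell(x).\tag{10}$$

We must also account for the change of forecast. Applying Lemma 1 to $U_{\mu'}+|\mu-\mu'|\ell$ shows that $|U_\mu-U_{\mu'}|\le|\mu-\mu'|\ell$. Thus $\Phi_\mu(x)$ is $(L+B+1)\ell(x)$-Lipschitz in $\mu$, and it vanishes for $|\mu|\ge s+1$. If either $\mu_n$ or $\mu_{n+1}$ has norm at most $s+1$, then $|\mu_{n+1}-\mu_n|\le(|p_{n+1}|+s+1)/N$. Since $\mu_n$ lies almost surely in the convex hull of the support, (9) and (10) give

$$\beta\,\mathbb E_n\Phi_{\mu_{n+1}}(x_{n+1})\le\Phi_{\mu_n}(x_n)-\tfrac\zeta2\chi(\mu_n)\ell(x_n)+K_s\ell(x_n)/N.$$

On summing, the stages with $|\mu_n|\le s$ contribute at most $K_s(1+O_T/N)$ to $O_T$. For the other stages use Lemma 4(i) with $Z_i=|p_i|$. Here $|\mu_n|\le\bar Z_n$ and $\bar Z_N\le\mathbb E|p|+w_N$. For $N\ge4K_s$ we obtain

$$O_\infty\le4K_s+4+8N(w_N-1)_+/s.$$

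Use this bound with $s_0$ when $w_N\le1$, and with $s$ otherwise. Since $\mathbb P[w_N>1]\to0$, Lemma 5 gives $\mathbb EO_\infty\le K+K\Gamma(N)/s$ for all large $N$, with $K$ independent of $s$. As $s$ is arbitrary, the result follows. □

### 4.3 The effect of one large price

Suppose that the initial sample contains a large price vector $z$. SAA then overvalues its stock, and each re-solve removes a little of the error. We show that this reduction is paid for in storage costs. Define

$$J_z(x,\lambda)=\max_{y\in\mathcal Y(x)}\{z\cdot a(y)-\lambda C(y)\}.$$

**Proposition 8.** *Let $i\le N$, let $z\in\mathbb R^d_+$ be non-zero, and put $T=N+\lceil|z|/\varepsilon\rceil$. Let $\bar\rho(z)$ be any limit point of $\mathbb E[\rho_{\rm S}\mid p_i=z]$ as $\beta\to1$, where $\beta=1$ is allowed. As $N\to\infty$, uniformly in $z$,*

$$\bar\rho(z)\ge\frac cB\big(z\cdot a(x^0)-NB\big)-o(T).\tag{11}$$

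*Under Assumption 2,*

$$\bar\rho(z)=J_z(x^0,N)+o(T).\tag{12}$$

*Proof.* Relabel the sample so that $p_1=z$, condition on this throughout, and write $J=J_z$. Let $m_n=\max_{2\le j\le n}|p_j|$ and $m=m_T$. Let $w_n'$ be the distance from $P$ to the empirical distribution of $p_2,\dots,p_n$. Since the mean is finite, $\mathbb Em_n/n\to0$ and $\mathbb Ew_n'\to0$.

*Step 1: reduction to costs.* We have $Tw_T\le|z|+\mathbb E|p|+Tw_T'$ and $|z|\le\varepsilon T$. By Proposition 6, applied from stage $T$, the expected regret from that stage onwards is $o(T)$. The gross revenue before stage $T$ is at most $m$. Writing $F_n=F(x_n,x_{n+1})$, equation (3) therefore gives, in the limit $\beta\to1$,

$$\mathbb E\rho_{\rm S}=\mathbb E\sum_{n=N}^{T-1}\big(C(x_{n+1})+F_n\big)+o(T).\tag{13}$$

*Step 2: the effect of re-solving.* For $\lambda>0$ let $U_n^\lambda\in\mathcal U$ solve

$$\sum_{j=1}^nA[U](x,p_j)=\lambda C(x).\tag{14}$$

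This is the undiscounted fixed point equation for $P_n$ with storage cost $(\lambda/n)C$, so Lemma 1 applies. Call $U$ a *supersolution* if the left side is at most the right side. Supersolutions lie above $U_n^\lambda$, and functions satisfying the reverse inequality lie below it. Write $U_n=U_n^n$.

Since $A\ge0$, we have $U_{n+1}^\lambda\ge U_n^\lambda$. Since $A$ is convex in $U$, the function $U_n^\lambda(x)$ is convex in $\lambda$. Consequently, for $0<h<n$,

$$\delta_n(x):=U_n(x)-U_{n+1}(x)\le U_n^n(x)-U_n^{n+1}(x)\le\frac{U_n^{n-h}(x)-U_n(x)}h.\tag{15}$$

Let $A_n=A[U_n](x_n,p_{n+1})$. Let $e_n\ge0$ be the amount by which the SAA decision falls short of the maximum defining $V[U_n](x_n,p_{n+1})$. By Lemma 2, $e_n\to0$ as $\beta\to1$. Lemma 1 gives $e_n\le2(B+|z|+m)$, so $e=\sum_{n=N}^{T-1}e_n$ tends to zero in mean. By definition,

$$A_n+F_n=p_{n+1}\cdot(a(x_n)-a(x_{n+1}))+e_n+\delta_n(x_{n+1})+U_{n+1}(x_{n+1})-U_n(x_n).$$

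Also $\varphi_{P_T}(m)\le|z|/T\le c$, so $U_T\le m$. Summing from any $n_0\in[N,T)$ gives

$$U_{n_0}(x_{n_0})+\sum_{n=n_0}^{T-1}(A_n+F_n)\le2m+e+\sum_{n=n_0}^{T-1}\delta_n(x_{n+1}).\tag{16}$$

*Step 3: lower bounds.* The function $z\cdot a+m_n\ell$ has zero advantage at every sampled price, so it is a supersolution. On the other hand, under $P_n$ the merchant can empty the stock by making each of the $k$ moves only when the price is $z$. Each wait has mean at most $n$. By Lemma 3, applied to $P_n$, we conclude that

$$U_n^\lambda\le z\cdot a+m_n\ell,\qquad U_n\ge z\cdot a-nB\ell.\tag{17}$$

Letting $h\uparrow n$ in (15) gives $\delta_n\le B\ell+m_n/n\le(B/c)C+m_n/n$. Now (13), (17) and (16) with $n_0=N$ prove (11).

For the rest of the proof impose Assumption 2. The stock can then be emptied in one move, so $J\ge0$. Also, $J$ does not increase with $\lambda$ or along a feasible move. We claim that

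$$U_n\ge z\cdot a-nC-\kappa,\qquad U_n\ge J(\cdot,n)-3\kappa,\qquad U_n^\lambda\le J(\cdot,\lambda)+m_n\ell.\tag{18}$$

The first inequality follows by waiting for $z$ and then selling everything. The second follows by first moving to a maximizer in the definition of $J$. For the third, the function on the right has zero advantage at $p_2,\dots,p_n$. Its advantage at $z$ is at most $z\cdot a(x)-J(x,\lambda)\le\lambda C(x)$, so it is a supersolution.

Using the first bounds in (17) and (18), and letting $h\uparrow n$ in (15), we get $\delta_n\le C+(m_n+\kappa)/n$. Equations (13), (16) and (18) now give $\bar\rho(z)\ge J(x^0,N)-o(T)$.

*Step 4: upper bound.* Fix $\eta\in(0,1/4)$ and put

$$h=\lceil\eta T\rceil,\qquad h'=\lceil\eta^2T\rceil,\qquad n_0=\max\{N,2h\}.$$

For large $N$ we have $n_0<T$. Sums in this step run over $n_0\le n<T$.

For $b\in\{h,h'\}$ define $\Delta_b(x,n)=(J(x,n-b)-J(x,n))/b$. Let $y_n$ be either of the sequences $x_n$ and $x_{n+1}$, extended by $y_n=x_{n_0}$ for $n<n_0$. The numbers $j_n=J(y_n,n)$ are non-negative and non-increasing, and $b\,\Delta_b(y_n,n)\le j_{n-b}-j_n$. Telescoping gives

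$$\sum\Delta_b(y_n,n)\le j_{n_0-b}\le J(x_{n_0},n_0)+\kappa b.\tag{19}$$

By (15) and (18), $\delta_n(x)\le\Delta_{h'}(x,n)+(m+3\kappa)/h'$. Substitute this in (16), and use (19) and the second bound in (18). The terms $J(x_{n_0},n_0)$ cancel, leaving

$$\mathbb E\sum(A_n+F_n)\le\kappa\eta^2T+o(T).\tag{20}$$

Next evaluate (14) at $x_n$ with $\lambda=n$. By (17) and (18), the term for $z$ is at most $z\cdot a(x_n)+m+3\kappa-J(x_n,n)$. By the Lipschitz property, the other terms sum to at most $T(\mathbb E_nA_n+w_n')$. We also have $J(x_n,n-h)\ge z\cdot a(x_n)-(n-h)C(x_n)$. Combining these inequalities gives

$$C(x_n)\le\Delta_h(x_n,n)+\frac{m+3\kappa+T(\mathbb E_nA_n+w_n')}h.$$

Sum over $n$ and use (19), (20) and $J(x_{n_0},n_0)\le J(x^0,N)$. This yields

$$\mathbb E\sum C(x_n)\le J(x^0,N)+2\kappa\eta T+o(T).$$

Replacing $C(x_n)$ by $C(x_{n+1})$ changes the sum by at most $\kappa$. The stages before $n_0$ cost at most $4\kappa h$, and (20) bounds the later transaction costs. By (13), $\bar\rho(z)\le J(x^0,N)+7\kappa\eta T+o(T)$. Since $\eta$ is arbitrary, (12) follows. □

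## 5 A second-moment threshold

We now average over the initial sample.

**Theorem 9.** *Under Assumption 1, $\sup_\beta R_{\rm S}(N,\beta)$ is finite for every $N\ge1$. There are a constant $K\ge1$ and discount factors $\beta_N<1$ for which the following hold as $N\to\infty$.*

*(i) Uniformly in $\beta\in(0,1]$,*

$$R_{\rm S}(N,\beta)\le K\Gamma(N)+o(1),\qquad R_{\rm M}(N,\beta)\le K+o(\Gamma(N)).$$

*(ii) For all large $N$ and all $\beta\in[\beta_N,1]$,*

$$R_{\rm S}(N,\beta)\ge K^{-1}N\varphi(KN).$$

*(iii) If Assumption 2 also holds then, uniformly in $\beta\in[\beta_N,1]$,*

$$R_{\rm S}(N,\beta)=N\,\mathbb E\Big[\max_{y\in\mathcal Y(x^0)}\{p\cdot a(y)-NC(y)\}\Big]+o(1+\Gamma(N)).$$

*Proof.* Finiteness and (i) follow from Lemma 5 and Propositions 6 and 7.

Fix $\theta>0$. Let $\nu$ be the number of $i\le N$ with $|p_i|>\theta N$, and put $D_\theta=N\,\mathbb E[|p|;\,|p|>\theta N]$. Then

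$$R_{\rm S}=\mathbb E[\rho_{\rm S};\,\nu=0]+\sum_{i=1}^N\mathbb E[\rho_{\rm S};\,|p_i|>\theta N]-\mathbb E[\rho_{\rm S}(\nu-1)_+].\tag{21}$$

Proposition 6 implies $0\le\rho_{\rm S}\le K(N+\sum_{i\le N}|p_i|)$. Summing over pairs of large prices therefore gives

$$\mathbb E[\rho_{\rm S}(\nu-1)_+]\le K_\theta D_\theta\,N\,\mathbb P[|p|>\theta N]=o(D_\theta),$$

since the mean is finite. The same bound on $\rho_{\rm S}$ permits Fatou's lemma, in both directions, in the middle term of (21) as $\beta\to1$. We can thus apply Proposition 8 there. Its errors contribute $o(D_\theta)$, because $T\le K_\theta|z|$ whenever $|z|>\theta N$.

For (ii), take $\theta=2B/\min_ja_j(x^0)$. When $|z|>\theta N$, the main term in (11) is at least $c|z|/\theta$. Hence $\liminf_{\beta\to1}R_{\rm S}\ge(c/\theta-o(1))D_\theta$. Since $D_\theta\ge N\varphi(\theta N)$, statement (ii) holds when $\beta_N$ is close enough to 1.

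For (iii), fix $\eta>0$. By Proposition 6 and Lemma 5, we can choose $\theta\le\min\{1,c\}$ so that the first term of (21) is at most $\eta\Gamma(N)+o(1)$. Equation (7) gives $D_\theta\le6\theta^{-2}\Gamma(N)$. Also $J_z(x^0,N)=0$ for $|z|\le\theta N$. It follows from (12) that

$$\limsup_{\beta\to1}\big|R_{\rm S}(N,\beta)-N\,\mathbb EJ_p(x^0,N)\big|\le\eta\,\Gamma(N)+o(1+\Gamma(N)).$$

As $\eta$ is arbitrary, (iii) follows after increasing $\beta_N$ if necessary. □

**Theorem 10.** *Let Assumption 1 hold, and let $\Lambda=\limsup_{z\to\infty}z^2\,\mathbb P[|p|>z]$.*

*(i) $\sup_\beta R_{\rm S}(N,\beta)\to0$ as $N\to\infty$ if and only if $\Lambda=0$.*

*(ii) $\sup_{N,\beta}\,(R_{\rm S}(N,\beta)-R_{\rm M}(N,\beta))=\infty$ if and only if $\Lambda=\infty$.*

*Both statements remain true if $\beta=1$ is excluded.*

*Proof.* Let $G(z)=z\varphi(z)$. Since $\varphi(z)=\int_z^\infty\mathbb P[|p|>u]\,du\ge z\,\mathbb P[|p|>2z]$, we have

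$$\Lambda/4\le\limsup_{z\to\infty}G(z)\le\Lambda.$$

The quantity $\Gamma(N)$ is the average of $G$ over $[0,N]$. By Theorem 9(i), $\sup_\beta R_{\rm S}$ tends to zero if $\Lambda=0$ and is bounded if $\Lambda<\infty$. As $R_{\rm M}\ge0$, this proves one direction of each statement.

For large $z$ put $N=\lfloor z/K\rfloor$. Theorem 9(ii) gives

$$R_{\rm S}(N,\beta_N)\ge G(z)/(2K^2).$$

If $\Lambda>0$ the right side does not tend to zero, which completes (i).

If $\Lambda=\infty$, the continuous function $G$ is unbounded. Let $z\to\infty$ through points at which $G(z)=\max_{u\le z}G(u)$. Then $G(z)\to\infty$ and $\Gamma(N)\le G(z)$. By Theorem 9(i), $R_{\rm M}(N,\beta_N)=o(G(z))$, so the difference tends to infinity. □

## 6 Single-product examples

We return to the problem of [9], in which $\mathcal X=[0,1]$, $x^0=1$, $a(x)=x$, $\mathcal Y(x)=[0,x]$ and $F=0$. The storage cost is convex and continuously differentiable, with $C(0)=0$.

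### 6.1 Power-tailed prices

**Corollary 11.** *Suppose that $C'(0)>0$ and $\mathbb P[p>z]\sim bz^{-\alpha}$, where $b>0$ and $1<\alpha\le2$. As $N\to\infty$, uniformly in $\beta\in[\beta_N,1]$,*

$$R_{\rm S}(N,\beta)\sim\frac b{\alpha-1}\,N^{2-\alpha}\int_0^1C'(u)^{1-\alpha}\,du,$$

*whereas $\sup_\beta R_{\rm M}(N,\beta)=O(1)$.*

*Proof.* Here $\max_y\{py-NC(y)\}=\int_0^1(p-NC'(u))_+\,du$. Also $\varphi(z)\sim bz^{1-\alpha}/(\alpha-1)$, so $\Gamma(N)=O(N^{2-\alpha})$. The first claim follows from Theorem 9(iii).

For MPC we have $U_\mu(y)=\beta\mu y-C(y)$, so all stock is sold when $p_{n+1}\ge\mu_n$. Let $O$ be the expected number of stages that begin with positive stock, conditional on the initial sample. Put $s_0=4\,\mathbb Ep+2$, and for $N\ge s_0$ take $s=\max\{s_0,\min\{2\mu_N,N\}\}$. The stages with $\mu_n\le s$ contribute at most $1/\mathbb P[p>s]$ to $O$. Applying Lemma 4(i) to the others, first over a finite horizon, gives

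$$O\le2/\mathbb P[p>s]+2+4\mu_N\le K(s^\alpha+\mu_N).$$

Let $\tau=(\alpha+1)/2$. By the choice of $s$,

$$s^\alpha\le s_0^\alpha+N^{\tau-1}(4|\mu_N-\mathbb Ep|)^\tau.$$

The von Bahr–Esseen inequality [1] states that $\mathbb E|\sum_iY_i|^\tau\le2\sum_i\mathbb E|Y_i|^\tau$ for independent centred variables and $1\le\tau\le2$. Since $\tau<\alpha$, it gives $\mathbb E|\mu_N-\mathbb Ep|^\tau\le KN^{1-\tau}$. Thus $\mathbb EO\le K$, and (2) completes the proof. □

### 6.2 Quadratic storage cost

The examples of [9] use $C(y)=y^2/2$, which does not satisfy Assumption 1(iii). For $\beta<1$, Proposition 5 of [9] shows that the SAA decision is

$$x_{n+1}=\min\big\{x_n,\ \big(\beta\varphi_{P_n}(p_{n+1})-(1-\beta)p_{n+1}\big)_+\big\}.\tag{22}$$

**Theorem 12.** *Let $C(y)=y^2/2$ and let Assumption 1(iv) hold. If $\mathbb Ep^2<\infty$, then $\sup_{\beta<1}R_{\rm S}(N,\beta)$ is finite for every $N\ge1$ and tends to zero. If $\mathbb Ep^2=\infty$, it is infinite for every $N$.*

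*Proof.* We may assume $\mathbb Ep>0$. For $u\in(0,1]$, consider selling one indivisible unit with storage cost $u$. This problem satisfies Assumption 1. Under a distribution $Q$ its reservation price $U$ solves $\beta\varphi_Q(U)-(1-\beta)U=u$, and decreases with $u$. By (22), $\mathbf 1\{x_n\ge u\}$ follows an SAA policy for the unit problem. Rewards are integrals of unit rewards, and the optimal unit policies are nested. Hence $R_{\rm S}=\int_0^1R_u\,du$, where $R_u$ is the expected regret in the unit problem.

Suppose that $\mathbb Ep^2<\infty$. By Theorem 10, $R_u\to0$ uniformly in $\beta$ for each $u$. It remains to control the integral.

Let $L=L(u)$ be the least $L\ge0$ with $\varphi(L)\le u/4$, and put $Z_i=(p_i-L)_+$. When $\bar Z_n\le u$, Lemma 1 shows that any price above $L$ causes a sale. By Lemma 4(i), the expected number $O$ of stages that begin with the unit unsold satisfies

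$$O\le\frac2{\mathbb P[p>L]}+2+\frac4uI_N(u),\qquad I_N(u)=\mathbb E\Big(\sum_{i\le N}Z_i-\frac{Nu}2\Big)_+.$$

The optimal value is at most $L+u$, and the value of SAA is at least $-uO$. Therefore

$$R_u\le H(u)+4I_N(u),\qquad H(u)=L+3u+2u/\mathbb P[p>L].$$

The function $H$ is integrable. Indeed, the substitution $u=4\varphi(L)$ on $(0,4\,\mathbb Ep)$ gives $\int L\,du=2\,\mathbb Ep^2$ and $\int u/\mathbb P[p>L]\,du=8\,\mathbb Ep^2$, while $L=0$ for larger $u$. By dominated convergence applied to $\min\{R_u,H(u)\}$, it suffices to show that $\int_0^1I_N$ is finite and tends to zero.

Let $Y=\sum_i(p_i-\sqrt N)_+$ and $Y'=\sum_i\min\{Z_i,\sqrt N\}$. Then

$$I_N(u)\le\mathbb E(Y-Nu/8)_+ +\mathbb E(Y'-3Nu/8)_+.$$

The integral of the first term is at most

$$4\,\mathbb EY^2/N\le4\,\mathbb E(p-\sqrt N)_+^2+4N\varphi(\sqrt N)^2\to0.$$

For the second, put $\sigma(u)=\mathbb EZ_1^2\le\mathbb Ep^2$, and note that $\sigma(u)\to0$ as $u\to0$. The variable $Y'$ has mean at most $Nu/4$ and fourth central moment at most $KN^2\sigma(u)$. The second term is therefore at most $K\min\{Nu,\ \sigma(u)/(Nu^3)\}$. Substituting $u=t/\sqrt N$ bounds its integral by

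$$K\int_0^\infty\min\{t,\ \sigma(t/\sqrt N)/t^3\}\,dt.$$

This is finite and tends to zero by dominated convergence.

Now suppose that $\mathbb Ep^2=\infty$. The optimal value $U_P(1)$ of keeping the whole stock is the integral of the unit reservation prices. These are at least $-1$, and for $u<\mathbb Ep$ they converge to $\varphi^{-1}(u)$ as $\beta\to1$. The integral of $\varphi^{-1}$ diverges at zero, so $U_P(1)\to\infty$ by Fatou's lemma.

With probability at least $1/(N+1)$, the price $p_{N+1}$ is at least as large as every sampled price. Equation (22) then sells everything, at a loss of at least $U_P(1)-p_{N+1}$. For $\beta$ near 1 it follows that $R_{\rm S}\ge U_P(1)/(N+1)-\mathbb Ep$, which tends to infinity. □

## 7 Discussion

Re-solving changes the comparison made in [9]. The exponential and log-normal distributions used there have finite variance. By Theorem 12, re-solved SAA has bounded regret in those examples at every sample size, and its regret vanishes uniformly in the discount factor as the sample grows. Under Assumption 1, skewness alone cannot give MPC a lasting advantage either.

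For tails heavier than $z^{-2}$, the concern raised in [9] is justified. A single price of order $N$ takes of order $N$ further observations to dilute, and SAA pays for storage throughout that time. Such a price appears in the sample with probability of order $N\,\mathbb P[|p|>N]$, which accounts for the exponent 2. The same price shifts the MPC forecast by only a bounded amount, and MPC continues to sell.

The divergence is a statement about expectations and long horizons. By Proposition 6, the regret of SAA conditional on its initial sample tends to zero almost surely whenever Assumption 1 holds, so the loss comes from increasingly rare samples. We have not quantified how close $\beta_N$ must be to 1. When $0<\Lambda<\infty$, both expected regrets remain bounded as $N$ grows, and our results do not decide which is smaller. The proofs also use stage-wise independence and the absence of purchases.
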